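\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\hq}{\widehat q}
\newcommand{\hl}{\widehat\lambda}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Adaptive Laplace deconvolution with long-memory errors:\\ a proof from one moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Benhaddou (2017) on adaptive minimax estimation in Laplace deconvolution with dependent Gaussian errors. The usual bias--variance bound for a kernel estimator with bandwidth $\lambda$ holds, with the same leading constant, for all even moments up to order $2/\lambda$. This alone implies that Lepski's bandwidth attains the optimal rate, so no large deviation inequality is needed. The matching lower bound follows from testing one sign at a time.\\

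{\bf AMS Subject Classification: 62G05, 62G08, 62G20}
\end{abstract}

\section{Introduction.}

Suppose that a function $f$ is to be recovered from the data
\begin{equation}\label{model}
y_i=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=(g*f)(t)=\int_0^t g(t-x)f(x)\,dx,\qquad i=1,\dots,n,
\end{equation}
where $g$ and $\sigma>0$ are known and $0\le t_1\le\dots\le t_n\le T_n$. The error vector $\varepsilon$ has covariance matrix $\Sigma_n$ and is subject to two conditions.

\medskip\noindent
{\bf Assumption A.1.} $\varepsilon=A_n\eta$ for some matrix $A_n$ and $\eta\sim{\cal N}(0,I_n)$.

\noindent
{\bf Assumption A.2.} All eigenvalues of $\Sigma_n$ lie in $[c_1n^{1-\alpha},c_2n^{1-\alpha}]$, for fixed $c_1,c_2>0$ and $0<\alpha\le1$.
\medskip

For independent errors, Abramovich et al.~(2013) found the minimax rate over Sobolev balls. They attained it by estimating the derivatives of $q$ with kernels, choosing the bandwidths by the method of Lepski (1991) and Lepski et al.~(1997). Other approaches to that case are due to Dey et al.~(1998), Vareschi (2015) and Comte et al.~(2017). Benhaddou (2017) showed that under {\bf A.1}--{\bf A.2} the rate keeps its form, with $n^\alpha$ in place of $n$.

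The upper bound of Benhaddou (2017) combines a variance bound, a bias bound quoted from Abramovich et al.~(2013), a large deviation lemma based on Comte (2001) and Gendre (2014), a fourth moment bound, and a Cauchy--Schwarz summation over the undersmoothing bandwidths. The lower bound is derived for equally spaced points from the Varshamov--Gilbert lemma and a Fano-type lemma.

Our purpose is to prove both bounds with less. The only probabilistic ingredient of our upper bound is the moment estimate of Lemma~\ref{lem:mom}, which comes from Gaussian integration by parts. A pathwise inequality then gives adaptivity in a few lines. The bias, including discretization and boundary effects, is treated in full. The lower bound needs neither a packing nor an information inequality, and it holds for every design. Beyond elementary analysis and probability we quote only the Paley--Wiener theorem, and only to show that an inversion formula exists.

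Both bounds on the minimax risk are obtained under the original assumptions on the model, and the estimator is the original one with three corrections. Two of them, boundary kernels and some regularity of the kernels, are present in Abramovich et al.~(2013) but omitted in Benhaddou (2017). The third is a factor $c_2$ in the threshold. If any of the three is dropped, the assertion about the estimator is false (Remark~\ref{rem}).

Several of our devices are borrowed. The comparison of the selected bandwidth with a deterministic one is Lepski's. Working with the largest normalized error, and falling back on the least smoothed estimator when that error is large, is familiar from the balancing principle (Bauer and Pereverzev (2005), Math\'e and Pereverzev (2006)). There it is combined with tail bounds and costs a logarithmic factor. Goldenshluger and Lepski (2011) also follow a pathwise inequality with moment bounds, for a different selection rule. Our lower bound is Assouad's argument (see Tsybakov (2009)), applied to the bumps of Abramovich et al.~(2013).

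Section 2 lists the remaining assumptions, and Section 3 states the lower bound. The estimator is defined in Section 4, and its risk bound is stated in Section 5. All proofs are in Section 6.

\section{Preliminaries.}

Write $T=T_n$. We use $\|\cdot\|$ for the $L^2$-norm on the whole domain of a function, $\|\cdot\|_T$ for the norm of $L^2[0,T]$, $|\cdot|$ for the Euclidean norm and $V(\cdot)$ for total variation on $\mathbb R$. The Sobolev spaces of integer order on $[0,\infty)$ are $W^{k,p}$, with $W^k=W^{k,2}$, and
$$W^m(A)=\Big\{f:\ \sum_{l=0}^m\|f^{(l)}\|^2\le A^2\Big\}.$$
The integer $r\ge1$ is determined by
\begin{equation}\label{Cg}
g^{(j)}(0)=0\ \ \mbox{for } 0\le j\le r-2,\qquad g^{(r-1)}(0)=B_r\ne0 .
\end{equation}
{\bf Assumption A.3.} $g\in W^{r,1}\cap W^\nu$ for some $\nu\ge r$.\\
{\bf Assumption A.4.} The Laplace transform $\tilde g(z)$ has no zero with ${\rm Re}\,z\ge0$.\\
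{\bf Assumption A.5.} $f\in W^m$ with $1\le m\le\nu+1-r$.\\
{\bf Assumption A.6.} $T\to\infty$ and $T^2/n^\alpha\to0$. For a fixed $\mu\ge1$, all gaps $w_i=t_i-t_{i-1}$ are at most $\Delta=\mu T/n$.

In {\bf A.6} the two end gaps count, with $t_0=0$ and $t_{n+1}=T$; the data say nothing about $f$ beyond $t_n$. Put
$$s=m+r,\qquad \delta^2=\sigma^2T^2/n^\alpha ,$$
and take $n$ so large that $T\ge2$ and $\delta\le1$. Positive constants $c,C$ may change from line to line. They never depend on $n$, on $f\in W^m(A)$, on a bandwidth or on the order of a moment.

Differentiating under the integral sign and using \eqref{Cg} gives, for $u\in W^1$,
\begin{equation}\label{diff}
(g*u)^{(j)}=g^{(j)}*u\quad(j<r),\qquad (g*u)^{(r)}=B_ru+g^{(r)}*u .
\end{equation}

\section{Minimax lower bounds.}

Let $R_n(\Theta)=\inf_{\bar f}\sup_{f\in\Theta}\EE\|\bar f-f\|_T^2$, where $\bar f$ ranges over all estimators based on \eqref{model}.

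\begin{theorem}\label{th:low}
Assume \eqref{Cg} and {\bf A.1}--{\bf A.3}, and let $T\to\infty$ and $T^2/n^\alpha\to0$. For any design, any $m\ge1$ and $A>0$, and all large $n$,
$$R_n(W^m(A))\ge c\left[\frac{T_n^2}{n^\alpha}\right]^{\frac{2m}{2m+2r+1}}.$$
\end{theorem}

\section{Estimation Algorithm.}

Following Abramovich et al.~(2013), we reduce the problem to estimating $q,q',\dots,q^{(r)}$.

\begin{lemma}\label{lem:inv}
Assume \eqref{Cg} and {\bf A.3}--{\bf A.5}. If $f\in W^m(A)$, then $q\in W^s(CA)$. Moreover, there are numbers $b_j$ and functions $\varphi_j\in L^1[0,\infty)$, depending only on $g$, such that
\begin{equation}\label{inv}
f=\sum_{j=0}^r\big(b_jq^{(j)}+\varphi_j*q^{(j)}\big).
\end{equation}
\end{lemma}

Any identity of the form \eqref{inv} may be used below. The partial fraction formula in Benhaddou (2017) is the case in which $\varphi_j=0$ for $j<r$ and $\varphi_r$ is a sum of polynomials times decaying exponentials.

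Fix an integer $L>r$. For $0\le j\le r$, take a kernel $K_j$ with the following properties.\\
{\bf C.1.} $K_j$ vanishes outside $[-1,1]$ and $V(K_j)<\infty$.\\
{\bf C.2.} For $0\le l<L$, the moment $\int u^lK_j(u)\,du$ equals $(-1)^jj!$ if $l=j$, and $0$ otherwise.\\
For $0<\lambda\le1$ and $t\in[0,T]$, estimate $q^{(j)}(t)$ by
\begin{equation}\label{qhat}
\hq_{j,\lambda}(t)=\lambda^{-j-1}\sum_{i=1}^n w_ik_t(t_i)\,y_i,\qquad k_t(x)=K_{j,t}\Big(\frac{t-x}{\lambda}\Big).
\end{equation}
Here $K_{j,t}=K_j$ for $\lambda\le t\le T-\lambda$. For the remaining $t$, the $K_{j,t}$ are boundary kernels (Gasser and M\"uller (1984)). Any measurable family will do, provided that it satisfies {\bf C.1}--{\bf C.2}, has uniformly bounded variation, and makes $k_t$ vanish outside $[0,T]$. For example, take the polynomial of degree less than $L$ that satisfies {\bf C.2} on $[-1,0]$ when $t<\lambda$, and the one on $[0,1]$ when $t>T-\lambda$.

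Given bandwidths $\hl_0,\dots,\hl_r$, the estimator of $f$ on $[0,T]$ is
\begin{equation}\label{fhat}
\widehat f=\sum_{j=0}^r\big(b_j\hq_{j,\hl_j}+\varphi_j*\hq_{j,\hl_j}\big).
\end{equation}

\section{Convergence rates and adaptivity.}

Fix $a>1$. For each $j$, define a noise level and a grid of bandwidths by
$$v_{j,\lambda}=\delta\lambda^{-j-1/2},\qquad \Lambda_j=\big\{\lambda\in\{1,a^{-1},a^{-2},\dots\}:\ v_{j,\lambda}\le1\big\}.$$
For $p=1$ the next lemma is the familiar bias--variance bound. What matters is that its right side does not grow with $p$.

\begin{lemma}\label{lem:mom}
Assume {\bf A.1}, {\bf A.2} and {\bf A.6}, and let $q\in W^s(A')$ with $j<s\le L$. For all $\lambda\in\Lambda_j$ and all integers $1\le p\le1/\lambda$,
$$\Big(\EE\|\hq_{j,\lambda}-q^{(j)}\|_T^{2p}\Big)^{1/(2p)}\le C\lambda^{s-j}+\Big(\sqrt{c_2\mu}\,\|K_j\|+CT^{-1/2}\Big)v_{j,\lambda}.$$
\end{lemma}

\noindent\underline{\bf The Lepski method.} Take constants $\gamma_j>0$ with
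\begin{equation}\label{gamma}
\gamma_j^2>c_2\,\mu\|K_j\|^2,
\end{equation}
and select
\begin{equation}\label{lepski}
\hl_j=\max\big\{\lambda\in\Lambda_j:\ \|\hq_{j,\lambda}-\hq_{j,\lambda'}\|_T\le2\gamma_jv_{j,\lambda'}\ \mbox{ for all }\lambda'\in\Lambda_j,\ \lambda'<\lambda\big\}.
\end{equation}
The grid and the rule are those of Benhaddou (2017), where $2v_{j,\lambda}$ is called $\rho_{\lambda,j}$. They involve neither $m$ nor $A$.

\begin{theorem}\label{th:up}
Assume \eqref{Cg} and {\bf A.1}--{\bf A.6}, and define $\widehat f$ by \eqref{qhat}--\eqref{lepski}. For all $1\le m\le\min(L,\nu+1)-r$, all $A>0$ and all large $n$,
$$R_n(W^m(A))\le\sup_{f\in W^m(A)}\EE\|\widehat f-f\|_T^2\le C\left[\frac{T_n^2}{n^\alpha}\right]^{\frac{2m}{2m+2r+1}}.$$
\end{theorem}

\begin{remark}\label{rem}
{\rm
{\bf (i)} By Theorems \ref{th:low} and \ref{th:up}, $\widehat f$ is rate optimal on all these balls at once, with no logarithmic loss.

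\noindent{\bf (ii)} Theorem \ref{th:low} uses only the lower eigenvalue bound in {\bf A.2}, and Theorem \ref{th:up} uses only the upper one.

\noindent{\bf (iii)} For $c_2\le1$, condition \eqref{gamma} follows from the condition $\gamma_j^2>\mu\|K_j\|^2$ of Benhaddou (2017). Abramovich et al.~(2013), for whom $c_2=1$, require $\gamma_j^2>\mu^2\|K_j\|^2$ and twice continuously differentiable kernels.

\noindent{\bf (iv)} The bound for $\widehat f$ can fail (a) without boundary kernels, (b) for kernels that are only square integrable, and (c) if $c_2$ is deleted from \eqref{gamma}. Examples are given at the end of Section 6. The proofs of the theorems do not depend on them.
}
\end{remark}

\section{Proofs.}

{\bf Proof of Theorem \ref{th:low}.}
Let $\lambda=\delta^{2/(2s+1)}$ and $M=\lfloor T/\lambda\rfloor$. Fix a nonzero $\psi\in C_c^\infty(0,1)$, and put
$$\psi_k(x)=\lambda^sT^{-1/2}\psi(x/\lambda-k+1),\qquad f_k=\psi_k^{(r)},\qquad k=1,\dots,M.$$
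These functions have disjoint supports in $[0,T]$, and
$$\|f_k^{(l)}\|^2=(\lambda/T)\,\lambda^{2(m-l)}\|\psi^{(r+l)}\|^2 .$$
After multiplying $\psi$ by a small constant, we therefore have $f_\omega=\sum_k\omega_kf_k\in W^m(A)$ for all $\omega\in\{-1,1\}^M$.

Since $\psi_k$ vanishes near $0$, \eqref{diff} gives $g*f_k=(g*\psi_k)^{(r)}=B_r\psi_k+g^{(r)}*\psi_k$. The supports are disjoint and $g^{(r)}\in L^1$, so $\sum_k|g*f_k|\le C\lambda^sT^{-1/2}$ everywhere. Let $u_k=((g*f_k)(t_i))_{i\le n}$ and $d_k^2=\sigma^{-2}u_k^\top\Sigma_n^{-1}u_k$. By {\bf A.2},
$$\sum_{k=1}^M d_k^2\le\frac{Cn\lambda^{2s}/T}{\sigma^2n^{1-\alpha}}=\frac{CT}{\lambda}\le C_0M .$$
Hence $d_k^2\le2C_0$ for at least half of the indices $k$.

Draw $\omega$ uniformly. Given an estimator $\bar f$, guess $\omega_k$ by the sign of $\int\bar ff_k$. A wrong guess forces a squared error of at least $\|f_k\|^2$ on the support of $f_k$. Even if all other signs are revealed, guessing $\omega_k$ means deciding between the two laws ${\cal N}(\pm u_k,\sigma^2\Sigma_n)$. The least error probability for this is $\Phi(-d_k)$, where $\Phi$ is the standard normal distribution function. Thus the risk of $\bar f$, averaged over $\omega$, is at least
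$$\sum_{k=1}^M\|f_k\|^2\,\Phi(-d_k)\ge cM\lambda^{2m+1}/T\ge c\lambda^{2m}.\qquad\Box$$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:inv}.}
Differentiating \eqref{diff} further gives, for $0\le l\le m$,
$$q^{(r+l)}=B_rf^{(l)}+g^{(r)}*f^{(l)}+\sum_{i=0}^{l-1}f^{(i)}(0)\,g^{(r+l-1-i)} .$$
Here $r+l-1\le\nu$ and $|f^{(i)}(0)|^2\le2\|f^{(i)}\|\,\|f^{(i+1)}\|\le A^2$. Young's inequality, applied to this formula and to \eqref{diff}, proves the first claim.

The half-line Paley--Wiener theorem (Gripenberg et al.~(1990), Theorem 2.4.1) states that if $h\in L^1[0,\infty)$ and $1+\tilde h(z)\ne0$ for ${\rm Re}\,z\ge0$, then $\varphi+h*\varphi=h$ for some $\varphi\in L^1[0,\infty)$. Put
$$h=B_r^{-1}\sum_{j=0}^r\binom rjg^{(j)},\qquad u=B_r^{-1}\sum_{j=0}^r\binom rjq^{(j)}.$$
By \eqref{Cg}, $1+\tilde h(z)=B_r^{-1}(1+z)^r\tilde g(z)$, so the theorem applies by {\bf A.4}. By \eqref{diff}, $u=f+h*f$. Hence $f=u-\varphi*u$, which has the form \eqref{inv}. $\Box$

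\medskip\noindent
{\bf Proof of Lemma \ref{lem:mom}.}
Write $v=v_{j,\lambda}$. We have $\Delta\le C\delta^2/T$ because $\alpha\le1$, and $\delta^2\le\lambda$ because $v\le1$. Therefore
\begin{equation}\label{mesh}
\Delta/\lambda\le C/T,\qquad \Delta\lambda^{-j-1}\le Cv/T .
\end{equation}
If $F$ vanishes outside $[0,T]$, comparing the sum with the integral on each gap gives Koksma's inequality
\begin{equation}\label{quad}
\Big|\sum_{i=1}^nw_iF(t_i)-\int F\Big|\le\Delta\,V(F).
\end{equation}

{\it Bias.} Apply \eqref{quad} to $F=k_tq$. Its variation is at most $C\int_{|x-t|\le1}(|q|+|q'|)$, where integrals involving $q$ are taken over $x\ge0$. Next, by {\bf C.2}, $\lambda^{-j-1}\int k_tP=P^{(j)}(t)$ for every polynomial $P$ of degree less than $L$. Let $P$ be the Taylor polynomial of $q$ at $t$ of degree $s-1\ge j$. On the support of $k_t$ it differs from $q$ by at most $\lambda^{s-1}\int_{|x-t|\le\lambda}|q^{(s)}|$. Hence
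$$|\EE\hq_{j,\lambda}(t)-q^{(j)}(t)|\le C\Delta\lambda^{-j-1}\int_{|x-t|\le1}(|q|+|q'|)+C\lambda^{s-j-1}\int_{|x-t|\le\lambda}|q^{(s)}| .$$
By Young's inequality and \eqref{mesh},
\begin{equation}\label{bias}
\|\EE\hq_{j,\lambda}-q^{(j)}\|_T\le Cv/T+C\lambda^{s-j}.
\end{equation}

{\it Noise.} Let $\ell(t)\in\mathbb R^n$ have entries $\lambda^{-j-1}w_ik_t(t_i)$. Then
$$Q=\|\hq_{j,\lambda}-\EE\hq_{j,\lambda}\|_T^2=\int_0^T\langle\ell(t),\sigma A_n\eta\rangle^2dt$$
is a nonnegative quadratic form in $\eta$. By {\bf A.2}, the operator norm of $\sigma A_n$ is at most $\tau$, where $\tau^2=c_2\sigma^2n^{1-\alpha}$. Since $\tau^2\Delta=c_2\mu\delta^2/T$, applying \eqref{quad} to $F=k_t^2$ and using \eqref{mesh} gives
\begin{equation}\label{weights}
\tau^2|\ell(t)|^2\le\tau^2\Delta\lambda^{-2j-2}\sum_{i=1}^nw_ik_t^2(t_i)\le\frac{c_2\mu v^2}{T}\Big(\|K_{j,t}\|^2+\frac CT\Big).
\end{equation}
This bounds both the mean of $Q$ and its largest eigenvalue $\kappa$:
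\begin{equation}\label{spec}
\EE Q\le\big(c_2\mu\|K_j\|^2+C/T\big)v^2,\qquad \kappa\le C\lambda v^2/T .
\end{equation}
For the mean, integrate \eqref{weights}, noting that $K_{j,t}=K_j$ outside a set of length at most $2$. For $\kappa$, integrate $\langle\ell(t),z\rangle^2\le|\ell(t)|^2\sum_{i:\,|t_i-t|\le\lambda}z_i^2$ with $|z|\le\tau$, which gives $\kappa\le2\lambda\sup_t\tau^2|\ell(t)|^2$.

Diagonalize $Q=\sum_i\kappa_i\xi_i^2$, with $\xi\sim{\cal N}(0,I_n)$ and $0\le\kappa_i\le\kappa$. Gaussian integration by parts, $\EE[\xi_iG]=\EE[\partial_iG]$ with $G=\xi_iQ^l$, yields for $l\ge1$
$$\EE Q^{l+1}=\sum_i\kappa_i\,\EE\big[Q^l+2l\kappa_i\xi_i^2Q^{l-1}\big]\le(\EE Q+2l\kappa)\,\EE Q^l .$$
Iterating, and using \eqref{spec} and $p\lambda\le1$, we obtain
$$(\EE Q^p)^{1/p}\le\EE Q+2p\kappa\le\big(c_2\mu\|K_j\|^2+C/T\big)v^2 .$$
Minkowski's inequality combines this with \eqref{bias} to give the lemma. $\Box$

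\medskip\noindent
{\bf Proof of Theorem \ref{th:up}.}
Fix $j$ and drop it from $\hq_{j,\lambda}$, $v_{j,\lambda}$, $\gamma_j$, $\Lambda_j$ and $\hl_j$. Put $e_\lambda=\|\hq_\lambda-q^{(j)}\|_T$. Let $\lambda_o$ be the largest of the numbers $1,a^{-1},a^{-2},\dots$ with $\lambda_o^{s+1/2}\le c_0\delta$, where $c_0$ is a small constant. Then $\lambda_o\asymp\delta^{2/(2s+1)}$, and $\lambda_o\in\Lambda$ for large $n$ because $s>j$. Define
$$p=\lfloor1/\lambda_o\rfloor,\qquad X=\max_{\lambda\in\Lambda,\ \lambda\le\lambda_o}\frac{e_\lambda}{\gamma v_\lambda}.$$

By \eqref{lepski}, every grid point $\lambda\le\min(\hl,\lambda_o)$ satisfies
$$e_{\hl}\le2\gamma v_\lambda+e_\lambda\le(2+X)\gamma v_\lambda .$$
If $X\le1$, then $\|\hq_{\lambda_o}-\hq_{\lambda'}\|_T\le e_{\lambda_o}+e_{\lambda'}\le2\gamma v_{\lambda'}$ for all grid points $\lambda'<\lambda_o$. So $\hl\ge\lambda_o$, and we take $\lambda=\lambda_o$. If $X>1$, we take $\lambda=\min\Lambda$ and use $v_\lambda\le1$ and $2+X\le3X^p$. In both cases
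\begin{equation}\label{path}
e_{\hl}^2\le9\gamma^2\big(v_{\lambda_o}^2+X^{2p}\big).
\end{equation}

For $\lambda\le\lambda_o$ we have $p\le1/\lambda$ and $\lambda^{s-j}\le c_0v_\lambda$. By \eqref{gamma} we can fix $\theta$ with $\sqrt{c_2\mu}\,\|K_j\|/\gamma<\theta<1$. For small $c_0$ and large $n$, Lemmas \ref{lem:inv} and \ref{lem:mom} then give $\EE e_\lambda^{2p}\le(\theta\gamma v_\lambda)^{2p}$ at every grid point $\lambda\le\lambda_o$. Hence
$$\EE X^{2p}\le{\rm card}(\Lambda)\,\theta^{2p}.$$
This is eventually smaller than any fixed power of $\delta$, since ${\rm card}(\Lambda)=O(\log(1/\delta))$ and $p\asymp\delta^{-2/(2s+1)}$. As $s-j\ge m$, \eqref{path} yields
$$\EE e_{\hl}^2\le C\delta^{4(s-j)/(2s+1)}\le C\delta^{4m/(2s+1)}.$$
Finally, by \eqref{inv}, \eqref{fhat} and Young's inequality on $[0,T]$,
$$\EE\|\widehat f-f\|_T^2\le C\sum_{j=0}^r\EE\|\hq_{j,\hl_j}-q^{(j)}\|_T^2\le C(\delta^2)^{\frac{2m}{2m+2r+1}}.\qquad\Box$$

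\medskip\noindent
{\bf Examples for Remark \ref{rem}(iv).}
Take $\alpha=\sigma=\mu=1$, $a=2$, $n=16^k$, $T=2^k$, $t_i=i8^{-k}$ and $\Sigma_n=c_2I_n$. Let $g(t)=e^{-\beta t}$ with a small fixed $\beta>0$. Then $f=q'+\beta q$ and $\widehat f=\hq_{1,\hl_1}+\beta\hq_{0,\hl_0}$. Kernels are smooth unless stated otherwise. For any square integrable kernel, the variance of $\hq_{j,\lambda}$ integrates to $O(v_{j,\lambda}^2/T)$ over a unit interval $J$, and $\sum_{\lambda\in\Lambda_j}v_{j,\lambda}^2\le2$. So the noise has expected squared norm $O(1/T)$ on $J$, however the bandwidths are selected.

(a) Use $K_j$ at every $t$. Let $q$ be a translate of a fixed smooth bump, equal to $1$ on $[T-2,T]$. On $J=[T-1,T]$ we have $q'=0$, while \eqref{quad} gives
$$\EE\hq_{1,\lambda}(t)=\lambda^{-1}\int_{(t-T)/\lambda}^1K_1(u)\,du+O(1/T).$$
The main term has norm $c\lambda^{-1/2}\ge c$ on $J$, and the bias of $\hq_{0,\lambda}$ is bounded. For small $\beta$, the maximal risk therefore does not tend to zero.

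(b) On $[-1,1]$ let $K_1(u)=P(u)+\sum_{l\ge1}l^{-1}\cos(2\pi2^lu)$, where the polynomial $P$ enforces {\bf C.2}. Let $q\in C_c^\infty(0,5)$ equal $1$ on $[1,4]$. The Riemann sum annihilates exactly the cosines with $2^l<8^k\lambda$. Thus, almost everywhere on $J=[2,3]$,
$$\EE\hq_{1,\lambda}(t)=\frac2\lambda\sum_{l:\ 2^l\ge8^k\lambda}l^{-1}\cos(2\pi2^lt/\lambda)+O(1/T).$$
The main term has squared norm at least $2\sum_{l\ge3k}l^{-2}$ on $J$, while $q'=0$ and the bias of $\hq_{0,\lambda}$ is $O(1/T)$ there. So the risk is at least $c/\log n$.

(c) Let $f=0$ and $\lambda=\min\Lambda_j$, so that $2^{-j-1/2}<v_{j,\lambda}\le1$. By \eqref{quad}, $\EE\|\hq_{j,\lambda}\|_T^2=(1+o(1))\,c_2\|K_j\|^2v_{j,\lambda}^2$. By \eqref{lepski}, the selected estimator lies within $2\gamma_j$ of $\hq_{j,\lambda}$. Therefore
$$(\EE\|\widehat f\|_T^2)^{1/2}\ge\sqrt{c_2}\,\big(2^{-3/2}\|K_1\|-\beta\|K_0\|\big)-2\gamma_1-2\beta\gamma_0-o(1).$$
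If $\gamma_0,\gamma_1$ are fixed and $c_2$ is large, this stays away from zero. $\Box$

\end{document}
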